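# Minimax estimation of homophily from Laplace-released network statistics in a generalized β-model

Claude

*Autonomous unpublished manuscript*

**Abstract.** An analyst of a privatized network has to work with whatever was published. We determine how accurately the homophily parameter $\gamma$ of the generalized $\beta$-model can be estimated from the release of Yan (2023), which adds Laplace noise of scale about $\sigma$ to the degrees and to the covariate statistic. Consider $n$ nodes with expected degrees of order $D\ge1$, and put $\rho=D/(n-1)$ and $s=\sigma/D$. For every bounded covariate array satisfying an identification condition, the minimax risk has the exact order
$$
\min\Big\{1,\ \frac1{\sqrt{nD}}+\frac{s}{\sqrt n}+\rho\min\Big(1,\frac{s^{3/2}}{\sqrt n}\Big)\Big\}.
$$
In a dense network, $\gamma$ is therefore consistently estimable if and only if $\sigma=o(n^{4/3})$, although no degree exceeds $n$. If the density tends to zero, the condition becomes $\sigma=o(D\sqrt n)$, so a sparser network can tolerate more noise. With bounded degrees and a fixed privacy budget the rate is $n^{-1/2}$, whereas the moment estimator fails to exist. The rate is attained by solving polynomially many convex programs. The same arguments give the minimax rate for $\gamma$ under local edge differential privacy and show that one round of communication attains it.

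## 1 Introduction

Links in a social network are often confidential, so a curator may publish only a few summary statistics, perturbed to satisfy differential privacy [Dwork et al. (2006)]. Every later analysis is then confined to this release. It is thus important to know how much information the release contains.

Karwa and Slavković (2016) studied inference from a noisy degree sequence in the $\beta$-model. Chang et al. (2024) treated the same model with randomly flipped edges, and Mandal and Nandy (2026) obtained minimax bounds for its degree parameters under local and central privacy. These papers have no covariates. Yan (2023) considered the generalized $\beta$-model of Graham (2017), which adds a homophily parameter $\gamma$. He released the sufficient statistics with Laplace noise of scale about $\sigma$ and substituted them into the likelihood equations. For bounded parameters, he showed that this moment estimator has error $O_p((1+\sigma)\log n/n)$ when $\sigma=o(n/\log n)$. His general conditions require expected degrees larger than $n^{3/4}$. Luo et al. (2023) studied a directed version.

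These results for $\gamma$ describe one estimator, in a range where every degree parameter can be recovered. We ask what *any* estimator can learn about $\gamma$ from the release. In particular, does homophily remain visible after the noise has drowned every degree? To our knowledge this question has not been considered.

We make three contributions. First, we construct an estimator that always exists, and bound its risk at every noise level and for all expected degrees from constant to linear order. Second, we prove a matching lower bound for every admissible covariate array, without logarithmic gaps. The rate contains a term proportional to $\sigma^{3/2}$, which comes from the cusp of the Laplace density and produces the threshold $n^{4/3}$. Third, we show that one additional noisy number per node removes this term. The resulting rate is optimal among all locally edge-private protocols, including interactive ones.

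Several ingredients come from earlier work. Removing Laplace noise by a second derivative is classical in measurement error models [e.g., Hong and Tamer (2003)]. It was developed for privacy by Calmon et al. (2025) and, for discrete noise, by Hillebrand et al. (2026). Our difficulty is that the estimating equation depends implicitly on all $n$ degrees, and no consistent preliminary estimate of them is available. We reduce it to sums of functions of single degrees by a multiplicative weights scheme in the spirit of Hardt and Rothblum (2010) and Hardt et al. (2012). Controlling these sums uses the low complexity of local fields, an idea from mean-field theory [Basak and Mukherjee (2017); Eldan (2018)]. The lower bound exploits the attenuation of logistic coefficients by omitted heterogeneity [Gail et al. (1984)].

Section 2 describes the model and the privacy notions. Section 3 gives the release and the estimator. Section 4 states the results, and Section 5 discusses their limits. The proofs are in Section 6.

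## 2 Model and differential privacy

### 2.1 Generalized β-model

Let $A=(a_{ij})$ be the adjacency matrix of a simple undirected graph on $n$ nodes. Each pair carries a public, nonrandom covariate $z_{ij}=z_{ji}\in\mathbb R^p$, scaled so that $\max_{i\ne j}\|z_{ij}\|_\infty=1$. The edges are independent, with
$$
\mu_{ij}=\mathbb P(a_{ij}=1)=\frac{e^{\beta_i+\beta_j+z_{ij}^\top\gamma}}{1+e^{\beta_i+\beta_j+z_{ij}^\top\gamma}}.
$$
The degrees $d_i=\sum_{j\ne i}a_{ij}$ and the vector $y=\sum_{i<j}a_{ij}z_{ij}$ are sufficient.

Fix $L>0$. For $1/(n-1)\le\rho\le1$, put $D=(n-1)\rho$ and write
$$
\beta_i=\tfrac12\log\rho+\theta_i,\qquad (\theta,\gamma)\in\Theta=[-L,L]^n\times\Gamma,\qquad \Gamma=[-L,L]^p.
$$
All expected degrees then have order $D$. We assume throughout that, for some $\kappa>0$,
$$
\frac1{n(n-1)}\sum_{i<j}(u_i+u_j+z_{ij}^\top v)^2\ge\kappa\|v\|^2\qquad\text{for all }u\in\mathbb R^n,\ v\in\mathbb R^p. \tag{1}
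$$
This says that node effects cannot imitate the covariates. Equivalently, the profile information for $\gamma$ has order $nD$. It holds, for example, if $z_{ij}=z_iz_j$ with $z_i=\pm1$ and each sign is taken by a fixed fraction of the nodes.

Here $\|\cdot\|$ is the Euclidean norm, and $\|u\|_n=\|u\|/\sqrt n$. The positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $(p,L,\kappa)$. We assume that $n$ exceeds such a constant. A star marks the true parameter.

### 2.2 Differential privacy

A mechanism is *$(k_n,\epsilon_n)$-edge differentially private* if changing at most $k_n$ edges multiplies the probability of any set of outputs by at most $e^{\epsilon_n}$. Functions of its output have the same guarantee.

In the local model [e.g., Qin et al. (2017)] there is no curator. The nodes send finitely many public messages. Each message depends on the sender's adjacency list, the earlier messages, and private or public randomness. The protocol is *$\epsilon$-locally edge private* if, for arbitrary lists, changing one bit of one list multiplies the probability of any set of transcripts by at most $e^\epsilon$.

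## 3 Releasing network statistics and estimation

### 3.1 Releasing

Put $\sigma=4k_n/\epsilon_n$ and $s=\sigma/D$. The $(k_n,\epsilon_n)$-edge differentially private release of Yan (2023) is
$$
\tilde d=d+\xi,\qquad \tilde y=y+\eta. \tag{2}
$$
The noise coordinates are independent. Each $\xi_i$ has $\mathbb P(\xi_i=m)\propto e^{-|m|/\sigma}$ on $\mathbb Z$, and each coordinate of $\eta$ is Laplace with scale $p\sigma/2$.

The moment estimator solves $\tilde d_i=\sum_{j\ne i}\mu_{ij}$ and $\tilde y=\sum_{i<j}z_{ij}\mu_{ij}$, so it needs every $\tilde d_i$ to be positive. Let $\bar d$ be the average degree. Since $\mathbb P(\tilde d_i\le0\mid A)\ge e^{-d_i/\sigma}/2$, Jensen's inequality bounds the conditional probability of existence by $\exp(-ne^{-\bar d/\sigma}/2)$. This tends to zero in probability whenever $s\log n\to\infty$.

### 3.2 Estimation

We maintain a guess about the degrees and fit the model to it. We then check the guess against $\tilde d$, using only averages that matter for this fit, and correct it where it fails most.

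**The link function.** Let $R=(p+2)L$. Fix a smooth $\chi$ with $\chi(t)=t$ for $t\le R$, $0\le\chi'\le1$ and $\chi\le R+1$. Define
$$
\phi(t)=\frac{e^t}{1+\rho e^{\chi(t)}}=e^t+\rho\psi(t),\qquad \psi(t)=-\frac{e^{t+\chi(t)}}{1+\rho e^{\chi(t)}}. \tag{3}
$$
On $\Theta$ we have $\mu_{ij}=\rho\phi(\theta_i+\theta_j+z_{ij}^\top\gamma)$. The modification beyond $R$ ensures that every guess can be fitted. With $c_0=(1+e^{R+1})^{-1}$, we have $c_0e^t\le\phi(t)\le e^t$ and $\phi'\ge c_0\phi$. Each derivative of $\psi$ is bounded on compact sets, uniformly in $\rho$.

Let $\Phi(t)=\int_{-\infty}^t\phi$ and
$$
\Lambda(\theta,\gamma)=\frac1{n(n-1)}\sum_{i<j}\Phi(\theta_i+\theta_j+z_{ij}^\top\gamma).
$$
At the true parameter, $\nabla_\gamma\Lambda=\mathbb Ey/(nD)$ and
$$
n\,\partial_{\theta_i}\Lambda=x_i^*:=\mathbb Ed_i/D\in I:=[c_0e^{-R},e^R].
$$
Let $J=[c_0e^{-R}/2,\,2e^R]$, and fix a smooth function $\omega$ that equals one on $I$ and is supported in $J$. Let $\mathcal X$ be the uniform grid of $n$ points on $I$.

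**Fitting a guess.** A *guess* $\nu=(\nu_1,\dots,\nu_n)$ consists of probability distributions with full support on $\mathcal X$. Let $X_i\sim\nu_i$ be independent, with expectation $\mathbb E_\nu$. The *fit* of $\nu$ minimizes the convex function
$$
\mathbb E_\nu\Big[\Lambda(T(X),\gamma)-\frac1n\sum_iX_iT_i(X_i)\Big]-\frac{\gamma^\top\tilde y}{nD} \tag{4}
$$
over $\gamma\in\Gamma$ and maps $T_i:\mathcal X\to\mathbb R$, where $T(X)=(T_i(X_i))_{i\le n}$. The first-order condition in $T$ is
$$
h_j(T_j(x))=x,\qquad h_j(t)=\frac1{n-1}\sum_{i\ne j}\mathbb E_\nu\,\phi\big(t+T_i(X_i)+z_{ij}^\top\gamma\big). \tag{5}
$$
We extend $T_j$ to $(0,\infty)$ as the inverse of $h_j$. By Lemma 5, the fit exists uniquely and $T_j(J)\subset[-K,K]$ for a constant $K\ge L$.

**Tests.** Put $z_{ij0}=1$. Choose $l\in\{0,\dots,p\}$, a vector $u$ with $\|u\|_n\le1$, and points $\tau_1,\dots,\tau_n$ in the uniform grid of $n$ points on $[-K,K]$. These choices define a *test* $g=(g_1,\dots,g_n)$ by
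$$
g_j=f_j\circ T_j,\qquad f_j(t)=\frac1{n-1}\sum_{i\ne j}u_iz_{ijl}\,\phi(t+\tau_i+z_{ij}^\top\gamma). \tag{6}
$$
Let $\mathcal G_\nu$ be the set of these tests. Write $g(x)=n^{-1}\sum_jg_j(x_j)$ and $g(\nu)=\mathbb E_\nu g(X)$.

Substituting (3) gives $h_j(t)=h_j^0e^t+\rho h_j^1(t)$ and $f_j(t)=f_j^0e^t+\rho f_j^1(t)$, where $h_j^0$ and $f_j^0$ are numbers. Hence, for $x\in I$,
$$
g_j(x)=\lambda_jx+\rho q_j(x),\qquad \lambda_j=f_j^0/h_j^0,\qquad q_j=\omega\cdot\big[(f_j^1-\lambda_jh_j^1)\circ T_j\big]. \tag{7}
$$
Thus a test is linear up to a term of order $\rho$.

Let $\tilde x_j=\tilde d_j/D$ and $c_\sigma=e^{-1/\sigma}/(1-e^{-1/\sigma})^2$, so that $c_\sigma\le\sigma^2$. We estimate $g(x^*)$ by
$$
\widehat g=\frac1n\sum_j(\lambda_j\tilde x_j+\rho\,\widehat q_j).
$$
Here $\widehat q_j=0$ if $s>n^{1/3}$, and otherwise
$$
\widehat q_j=q_j(\tilde x_j)-c_\sigma\big\{q_j(\tilde x_j+D^{-1})-2q_j(\tilde x_j)+q_j(\tilde x_j-D^{-1})\big\}. \tag{8}
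$$

**The estimator.** Start with uniform distributions $\nu^1$. For $m=1,\dots,N=\lceil n^2\log n\rceil$:

1. Compute the fit $(T^m,\gamma^m)$ of $\nu^m$.
2. Choose $g^m\in\mathcal G_{\nu^m}$ maximizing $\widehat g-g(\nu^m)$.
3. Set $\nu_j^{m+1}(x)\propto\nu_j^m(x)\exp\{g_j^m(x)/n\}$ for every $j$.

The estimator is $\widehat\gamma=N^{-1}\sum_m\gamma^m$.

Step 2 is explicit. For each $l$, its objective has the form $\sum_iu_ie_i(\tau_i)$ with known functions $e_i$. One maximizes each $|e_i|$ over the grid and takes $u$ proportional to $(e_i(\tau_i))_i$.

## 4 Asymptotic properties

### 4.1 Minimax rate

Define
$$
r_n=\min\Big\{1,\ \frac1{\sqrt{nD}}+\frac{s}{\sqrt n}+\rho\min\Big(1,\frac{s^{3/2}}{\sqrt n}\Big)\Big\}.
$$
The next two theorems hold for all $\sigma>0$, all $\rho\in[1/(n-1),1]$ and every covariate array satisfying (1).

**Theorem 1.** *The estimator of Section 3.2 satisfies $\sup_\Theta\mathbb E\|\widehat\gamma-\gamma\|\le Cr_n$.*

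**Theorem 2.** *Every estimator $\check\gamma$ based on the release (2) satisfies $\sup_\Theta\mathbb E\|\check\gamma-\gamma\|\ge cr_n$.*

The first term of $r_n$ is the nonprivate rate. The second is the error in a linear average of the $\tilde x_j$. The third is the error in a nonlinear average. For $s>1$, only about $n/s$ noisy degrees land near the range of the true degrees, and (8) gives them weights of order $s^2$. This produces a variance of order $s^3/n$.

**Remark 1.** The estimator need not know $\rho$. Let $\widehat\rho$ be the power of two in $[1/(n-1),1]$ nearest to $\sum_i\tilde d_i/\{n(n-1)\}$. By Chebyshev's inequality, $\widehat\rho\asymp\rho$ outside an event of probability $Cr_n^2$. Only boundedly many values of $\widehat\rho$ remain, and Theorem 1 applies to each with a larger constant $L$. Summing their risks preserves the bound.

### 4.2 Consistency

The two theorems give the following thresholds.

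**Corollary 1.** *If $\rho=1$, the minimax risk has order*
$$
\begin{cases}
1/n,&\sigma\le n^{1/2},\\
\sigma/n^{3/2},&n^{1/2}\le\sigma\le n,\\
\sigma^{3/2}/n^2,&n\le\sigma\le n^{4/3},\\
1,&\sigma\ge n^{4/3}.
\end{cases}
$$
*In particular, $\gamma$ is uniformly consistently estimable if and only if $k_n/\epsilon_n=o(n^{4/3})$.*

**Corollary 2.** *If $\rho\to0$, then $\gamma$ is uniformly consistently estimable if and only if $k_n/\epsilon_n=o(D\sqrt n)$. If $D$ and $k_n/\epsilon_n$ are bounded, the minimax risk has order $n^{-1/2}$. At every density, the nonprivate rate is attainable if and only if $k_n/\epsilon_n=O(\sqrt D)$.*

**Remark 2.** When $s\to\infty$, no individual $\beta_i$ is estimable. Indeed, the graphs for two values of $\theta_i$ can be coupled to differ in $O(D)$ edges on average, and each edge changes the law of (2) by $O(1/\sigma)$ in total variation. Homophily thus survives polynomially more noise than the degree parameters.

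**Remark 3.** The risk is not monotone in the density. For $\sigma=n^{7/5}$, it has order one when $\rho=1$ and order $n^{-1/20}$ when $\rho=n^{-1/20}$.

**Remark 4.** For $\rho=1$ and $\sqrt n\le\sigma=o(n/\log n)$, Theorem 1 improves the bound in Corollary 1 of Yan (2023) by a factor $\sqrt n\log n$. Theorem 3 of that paper states a normal limit at rate $1/n$ under conditions that allow $\sigma=o(n^{2/3}/\log n)$. Step 2 in Section 6.4 shows that no estimator has this rate along all bounded parameter sequences unless $\sigma=O(\sqrt n)$.

**Remark 5.** The exponent $4/3$ depends on the shape of the noise. If $\rho=1$ and the $\xi_i$ are replaced by $N(0,\sigma^2)$ variables, uniform consistency already fails for $\sigma\ge n^{5/4}$. This is proved at the end of Section 6.4.

### 4.3 Local privacy

The third term arises because the cusp of the noise rarely falls where it is useful. A node can instead place a cusp there itself. Let $\sigma=4/\epsilon$. Node $j$ publishes a uniform random point $U_j\in J$ together with
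$$
\tilde d_j=d_j+\xi_j,\qquad \tilde y_j=\sum_{i<j}a_{ij}z_{ij}+\eta_j,\qquad \tilde b_j=|d_j-DU_j|+\zeta_j. \tag{9}
$$
Here $\xi_j$ is as in (2), $\eta_j$ is a copy of $\eta$, and $\zeta_j$ is Laplace with scale $\sigma$, all independent. The three reports use budgets $\epsilon/4$, $\epsilon/2$ and $\epsilon/4$, so (9) is $\epsilon$-locally edge private.

**Theorem 3.** *For every $\epsilon>0$, the infimum of $\sup_\Theta\mathbb E\|\check\gamma-\gamma\|$ over all $\epsilon$-locally edge private protocols and all estimators has order*
$$
\min\Big\{1,\ \frac1{\sqrt{nD}}+\frac1{\epsilon D\sqrt n}\Big\}.
$$
*The one-round protocol (9) attains this order.*

For $k_n=1$, this rate agrees with $r_n$ at all noise levels when $\rho\le n^{-1/6}$. In dense networks, the additional report moves the consistency threshold from $n^{4/3}$ to $n^{3/2}$.

## 5 Summary and discussion

We have found the exact order of the error with which homophily can be recovered from the Laplace release, and the corresponding order under local edge privacy. Neither lower bound restricts a trusted curator who publishes other statistics.

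Our results concern rates, and we have not derived a limiting distribution for $\widehat\gamma$. The estimator solves $O(n^2\log n)$ convex programs and was designed to establish the rate. We have not evaluated it numerically. We also assumed that all expected degrees have the same order. Faster algorithms, sharp constants and networks with hubs remain open.

## 6 Appendix

### 6.1 Preliminaries

We use three known results.

**Lemma 1** (Hillebrand et al. (2026), Theorem 1). *Let $f:\mathbb Z\to\mathbb R$ be bounded, $m\in\mathbb Z$ and $\tilde m=m+\xi_1$. Then*
$$
\mathbb E\big[f(\tilde m)-c_\sigma\{f(\tilde m+1)-2f(\tilde m)+f(\tilde m-1)\}\big]=f(m).
$$

**Lemma 2** (Maurer (2016)). *Let $\mathcal G$ be countable. Suppose that $F_j:\mathcal G\to\mathbb R$ and $\Xi_j:\mathcal G\to\ell_2$ satisfy $|F_j(g)-F_j(\bar g)|\le\|\Xi_j(g)-\Xi_j(\bar g)\|$. For independent uniform signs $S_j$ and $S_{jk}$,*
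$$
\mathbb E\sup_g\sum_jS_jF_j(g)\le\sqrt2\,\mathbb E\sup_g\sum_{j,k}S_{jk}\Xi_j(g)_k.
$$

**Lemma 3** (Cesa-Bianchi and Lugosi (2006), Theorem 2.2). *Let $g^1,\dots,g^N$ be arbitrary functions from a finite set $\mathcal X$ to $[-B,B]$. Let $\nu^1$ be uniform and $\nu^{m+1}\propto\nu^me^{ag^m}$, where $a>0$. For every $x\in\mathcal X$,*
$$
\sum_m\Big\{g^m(x)-\int g^m\,d\nu^m\Big\}\le\frac{\log|\mathcal X|}{a}+\frac{aNB^2}{2}.
$$

We also need a consequence of (1).

**Lemma 4.** *(a) The left side of (1) is at least $c(\|u\|_n^2+\|v\|^2)$.*

*(b) If $w_{ij}\asymp1$ and $(u,v)$ minimizes $\sum_{i<j}w_{ij}(r_{ij}-u_i-u_j-z_{ij}^\top v)^2$, then $\|u\|_\infty+\|v\|\le C\max|r_{ij}|$.*

*Proof.* Call the left side $Q$. Since $\sum_{i<j}(u_i+u_j)^2\ge(n-2)\|u\|^2$, we have $\|u\|_n^2\le C(Q+\|v\|^2)$. Together with (1), this proves (a).

In (b), the fitted values have weighted norm at most that of $r$. So (a) gives $\|u\|_n+\|v\|\le C\max|r_{ij}|$. The normal equation $u_i\sum_{j\ne i}w_{ij}=\sum_{j\ne i}w_{ij}(r_{ij}-u_j-z_{ij}^\top v)$ then bounds each $|u_i|$. ∎

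### 6.2 Error bound for a single fit

**Lemma 5.** *The function (4) has a unique minimizer. There is a constant $K\ge L$ such that every $(\nu,T,\gamma)$ satisfying (5), with $\gamma\in\Gamma$, has $T_j(J)\subset[-K,K]$ for all $j$.*

*Proof.* Strict convexity follows from Lemma 4(a). Since $\Gamma$ is compact, existence follows once (4) tends to infinity along every direction $V\ne0$ in $T$.

If $V_i(x)+V_j(x')>0$ for some $i\ne j$ and some $x,x'$, this holds because $\Phi(t)\ge c_0e^t$. Otherwise it suffices to show that $\sum_i\mathbb E_\nu X_iV_i(X_i)<0$. This is clear when $V\le0$. If the largest entry of $V$ is $v>0$, all entries at the other nodes are at most $-v$. The sum is then at most $v\{\max I-(n-1)\min I\}<0$.

For the bound, put $b_j=\mathbb E_\nu e^{T_j(X_j)}$, $B=\sum_jb_j$ and $\bar b_j=(B-b_j)/(n-1)$. Then $h_j(t)\asymp\bar b_je^t$, so (5) gives $b_j\bar b_j\asymp1$. Suppose that $b_1$ is the largest of the $b_j$. For $j\ne1$ we have $b_j\le B/2$, hence $\bar b_j\asymp B/n$ and $b_j\asymp n/B$. It follows that $\bar b_1\asymp n/B$ and $b_1\asymp B/n$. Thus $b_1\le B/2$ as well, and $\bar b_1\asymp B/n$. Consequently $B\asymp n$ and $h_j(t)\asymp e^t$ for all $j$. ∎

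The next lemma shows that a guess only has to pass its own tests. It need not be close to $x^*$ in any coordinate.

**Lemma 6.** *Let $(T,\gamma)$ be the fit of $\nu$, and let $\operatorname{disc}(\nu)=\max_{g\in\mathcal G_\nu}\{g(x^*)-g(\nu)\}$. Then*
$$
\|\gamma-\gamma^*\|\le C\Big\{\operatorname{disc}(\nu)+\frac{\|\tilde y-\mathbb Ey\|}{nD}+\frac1n\Big\}.
$$

*Proof.* The class $\mathcal G_\nu$ is closed under $u\mapsto-u$. Moving each $\tau_i$ to the nearest grid point changes (6) by $O(1/n)$. Hence $|g(x^*)-g(\nu)|\le\delta:=\operatorname{disc}(\nu)+C/n$ even when $\tau$ is arbitrary in $[-K,K]^n$.

Put $\theta_i^\circ=T_i(x_i^*)$. Write $(\theta^\circ-\theta^*,\gamma-\gamma^*)=r(u,v)$ with $r\ge0$ and $\|u\|_n^2+\|v\|^2=1$. We may assume $r>0$. By Lemma 4(a), $\Lambda$ is strongly convex on $[-K,K]^n\times\Gamma$, so
$$
cr\le\frac1n\sum_iu_i\{n\partial_{\theta_i}\Lambda(\theta^\circ,\gamma)-x_i^*\}+v^\top\Big\{\nabla_\gamma\Lambda(\theta^\circ,\gamma)-\frac{\mathbb Ey}{nD}\Big\}. \tag{10}
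$$
Since $x_i^*=h_i(\theta_i^\circ)$, the first term equals
$$
\frac1{n(n-1)}\sum_{i\ne j}u_i\Big\{\phi\big(\theta_i^\circ+T_j(x_j^*)+z_{ij}^\top\gamma\big)-\mathbb E_\nu\phi\big(\theta_i^\circ+T_j(X_j)+z_{ij}^\top\gamma\big)\Big\}.
$$
This is $g(x^*)-g(\nu)$ for $l=0$ and $\tau=\theta^\circ$, so it is at most $\delta$.

Optimality of $\gamma$ in $\Gamma$ gives $v^\top\{\mathbb E_\nu\nabla_\gamma\Lambda(T(X),\gamma)-\tilde y/(nD)\}\le0$. The second term of (10) is therefore at most
$$
\big\|\nabla_\gamma\Lambda(\theta^\circ,\gamma)-\mathbb E_\nu\nabla_\gamma\Lambda(T(X),\gamma)\big\|+\frac{\|\tilde y-\mathbb Ey\|}{nD}.
$$
Fix $l\ge1$, and let $g^\tau$ be the test (6) with $u\equiv1$. Let $X'$ be an independent copy of $X$. Because $z_{ij}=z_{ji}$, we have $g^{\theta^\circ}(\nu)=\mathbb E_\nu g^{T(X')}(x^*)$. Thus the $l$th coordinate of the difference inside the first norm is
$$
\tfrac12\{g^{\theta^\circ}(x^*)-g^{\theta^\circ}(\nu)\}+\tfrac12\mathbb E_\nu\{g^{T(X')}(x^*)-g^{T(X')}(\nu)\}.
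$$
Its absolute value is at most $\delta$. Since $\|\gamma-\gamma^*\|\le r$, the lemma follows. ∎

### 6.3 Proof of Theorem 1

Let $\mathcal G$ be the nonrandom class of all tests arising from triples $(\nu,T,\gamma)$ that satisfy (5) with $\gamma\in\Gamma$. This class has a growing number of parameters, but averages over it converge uniformly at the parametric rate.

**Lemma 7.** *Every $g\in\mathcal G$ has $|\lambda_j|+\|q_j\|_{C^2}\le C$. Let $Z_1,\dots,Z_n$ be independent, centered, random linear functionals of pairs $(\lambda,q)$, where $q\in C^2$ is supported in $J$. If $|Z_j(\lambda,q)|\le W_j(|\lambda|+\|q\|_{C^2})$, then*
$$
\mathbb E\sup_{g\in\mathcal G}\Big|\sum_jZ_j(\lambda_j,q_j)\Big|\le C\Big(\sum_j\mathbb EW_j^2\Big)^{1/2}.
$$

*Proof.* On $[-2K-pL,\,2K+pL]$, the functions $\exp$ and $\psi$ agree with smooth functions of a common period $2\pi/\varkappa$. Their Fourier coefficients $e_k$ and $\psi_k$ decay faster than every power of $|k|$, uniformly in $\rho$. For $g\in\mathcal G$, put
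$$
H_{jk}=\frac1{n-1}\sum_{i\ne j}\mathbb E_\nu e^{\mathrm i\varkappa k(T_i(X_i)+z_{ij}^\top\gamma)},\qquad
F_{jk}=\frac1{n-1}\sum_{i\ne j}u_iz_{ijl}\,e^{\mathrm i\varkappa k(\tau_i+z_{ij}^\top\gamma)}.
$$
Both have modulus at most 2. Let $\Xi_j(g)\in\ell_2$ list the real and imaginary parts of $(1+|k|)^{-p-2}(H_{jk},F_{jk})$ for $k\in\mathbb Z$.

For $|t|\le K$,
$$
h_j^0=\sum_ke_kH_{jk},\qquad h_j^1(t)=\sum_k\psi_kH_{jk}e^{\mathrm i\varkappa kt},
$$
and the same formulas with $F_{jk}$ give $f_j^0$ and $f_j^1$. By Cauchy–Schwarz, these four objects are bounded linear functions of $\Xi_j(g)$, with values in $\mathbb R$ or $C^3[-K,K]$.

Moreover, $h_j^0\ge c$ and $h_j'\ge c$ on $[-K,K]$. So $T_j=h_j^{-1}$ is a Lipschitz function of $\Xi_j(g)$ in the supremum norm on $J$. The formulas $T_j'=(1/h_j')\circ T_j$ and $T_j''=-(h_j''/h_j'^3)\circ T_j$ show that it is also bounded and Lipschitz in $C^2(J)$. Now (7) gives the first assertion and, for any two tests,
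$$
|\lambda_j-\bar\lambda_j|+\|q_j-\bar q_j\|_{C^2}\le C\|\Xi_j(g)-\Xi_j(\bar g)\|.
$$

We may thus restrict to a countable dense subclass. Symmetrize, remove the absolute value using $\mathcal G=-\mathcal G$, and apply Lemma 2 conditionally on the $Z_j$ and $W_j$. The required expectation is at most
$$
C\sum_k(1+|k|)^{-p-2}\,\mathbb E\Big[\sup_g\Big|\sum_jS_jW_jH_{jk}\Big|+\sup_g\Big|\sum_jS_jW_jF_{jk}\Big|\Big]. \tag{11}
$$
Define
$$
M_{ilk}(\gamma)=\sum_{j\ne i}S_jW_jz_{ijl}\,e^{\mathrm i\varkappa kz_{ij}^\top\gamma}.
$$
After interchanging summations, each sum over $j$ in (11) has the form $(n-1)^{-1}\sum_iw_iM_{ilk}(\gamma)$ with $w\in\mathbb C^n$ and $\|w\|_n\le1$. Its modulus is at most
$$
2\Big(\frac1n\sum_i\sum_{l=0}^p\sup_\Gamma|M_{ilk}|^2\Big)^{1/2}.
$$
Only the $p$-dimensional supremum over $\gamma$ remains. Applying the fundamental theorem of calculus in each coordinate gives
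$$
\mathbb E\sup_\Gamma|M_{ilk}|^2\le C\sum_{\alpha\in\{0,1\}^p}\int_\Gamma\mathbb E|\partial^\alpha M_{ilk}|^2\le C(1+|k|)^{2p}\sum_j\mathbb EW_j^2.
$$
Substitution into (11) leaves the convergent series $\sum_k(1+|k|)^{-2}$. ∎

*Proof of Theorem 1.* Let $Z=\sup_{\mathcal G}|\widehat g-g(x^*)|$. The choice of $g^m$ gives
$$
\operatorname{disc}(\nu^m)\le g^m(x^*)-g^m(\nu^m)+2Z.
$$
The functions $g_j^m$ are uniformly bounded and Lipschitz on $I$. Apply Lemma 3 to each node $j$, with $a=1/n$, at the grid point nearest to $x_j^*$. This yields $N^{-1}\sum_m\{g^m(x^*)-g^m(\nu^m)\}\le C/n$. Averaging Lemma 6 over $m$, we obtain
$$
\|\widehat\gamma-\gamma^*\|\le C\Big\{Z+\frac{\|\tilde y-\mathbb Ey\|}{nD}+\frac1n\Big\}. \tag{12}
$$
The last two terms have expectation $O((nD)^{-1/2}+s/n)$.

To bound $Z$, put $x_j=d_j/D$. A Taylor expansion of $q_j$ gives
$$
\begin{aligned}
\widehat g-g(x^*)={}&\frac1n\sum_j\{\lambda_j+\rho q_j'(x_j^*)\}(x_j-x_j^*)+O\big(\rho\|x-x^*\|_n^2\big)\\
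&+\frac1n\sum_j\lambda_j\frac{\xi_j}{D}+\frac\rho n\sum_j\{\widehat q_j-q_j(x_j)\}.
\end{aligned} \tag{13}
$$
In the first term, split $d_j$ into its edges to lower and to higher indices. Each part is independent across $j$ and has variance $O(D)$. By Lemma 7, this term contributes $O((nD)^{-1/2})$ to $\mathbb EZ$. The remainder contributes $O(\rho/D)=O(1/n)$. Since $\mathbb E\xi_j^2=2c_\sigma\le2\sigma^2$, Lemma 7 bounds the contribution of the third term by $Cs/\sqrt n$.

If $s>n^{1/3}$, the last term of (13) is $O(\rho)$. Otherwise, given $A$, its summands are independent and are centered by Lemma 1. We apply Lemma 7 conditionally, in two cases.

* If $s\le1$, take $W_j=|\xi_j|/D+s^2$. Then $\mathbb EW_j^2\le Cs^2$.
* If $s>1$, take $W_j=2+s^2\mathbf 1\{\operatorname{dist}(\tilde x_j,J)\le1\}$. The event involves $O(D)$ values of $\xi_j$, each of probability at most $1/(2\sigma)$. Hence $\mathbb EW_j^2\le Cs^3$.

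The last term therefore contributes $O\big(s/\sqrt n+\rho\min(1,s^{3/2}/\sqrt n)\big)$. Finally, $\widehat\gamma\in\Gamma$, so the risk is also bounded by a constant. ∎

### 6.4 Proof of Theorem 2

We use the two-point method and its version for mixtures [Tsybakov (2009), Chapter 2]. If two laws are within $1/2$ in total variation, then for any points $\gamma,\gamma'$ and any estimator,
$$
\tfrac12\mathbb E\|\check\gamma-\gamma\|+\tfrac12\mathbb E'\|\check\gamma-\gamma'\|\ge\tfrac14\|\gamma-\gamma'\|. \tag{14}
$$

Let $Q_A$ be the density of a release given $A$, and let $P=\mathbb EQ_A$. For a pair $e=\{i,j\}$, let $A^e$ be the graph with $a_e$ flipped, and put $\varsigma_e=1-2a_e$. Since $P$ is affine in each $\mu_e$, its derivative along a smooth parameter path is
$$
\dot P=\sum_e\dot\mu_e\,\mathbb E[\varsigma_e(Q_{A^e}-Q_A)]. \tag{15}
$$
We also note that at most $n^3$ ordered pairs $(e,e')$ intersect. So if $|\Psi_e|\le\delta$ and $\mathbb E\Psi_e\Psi_{e'}=0$ for disjoint $e,e'$, then for any numbers $w_e$,
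$$
\mathbb E\Big|\sum_ew_e\Psi_e\Big|\le n^{3/2}\delta\max_e|w_e|. \tag{16}
$$

The exponent $3/2$ in $r_n$ comes from the following bound.

**Lemma 8.** *Let $s\ge1$. Suppose that $M,M'$ take integer values in $[0,CD]$, have equal means, and satisfy $\mathbb E|M-M'|\le D\delta$. If $\xi_1$ is independent of them, the $\chi^2$-divergence between the laws of $M+\xi_1$ and $M'+\xi_1$ is $O(\delta^2/s^3)$.*

*Proof.* Both mass functions at $k$ have order $\sigma^{-1}e^{-|k|/\sigma}$. For $0\le k\le CD$, the map $m\mapsto e^{-|k-m|/\sigma}$ is $\sigma^{-1}$-Lipschitz, so their relative difference is $O(\delta/s)$. This range has probability $O(1/s)$.

Outside this range, $e^{-|k-m|/\sigma}=e^{-|k|/\sigma}e^{\pm m/\sigma}$. The map $m\mapsto e^{\pm m/\sigma}\mp m/\sigma$ is $O(D/\sigma^2)$-Lipschitz on $[0,CD]$. Since the means agree, the relative difference is $O(\delta/s^2)$. The two ranges contribute $O(\delta^2/s^3)$ and $O(\delta^2/s^4)$. ∎

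*Proof of Theorem 2.* Let $\mathcal R$ be the minimax risk. We treat the three terms of $r_n$ in turn.

**Step 1: $\mathcal R\ge c(nD)^{-1/2}$.** Along a path in $\Theta$ of bounded $\ell_\infty$ speed, we have $|\dot\mu_e|\le C\rho$. By data processing, any release satisfies
$$
\|\dot P\|_1\le\Big(\sum_e\frac{\dot\mu_e^2}{\mu_e(1-\mu_e)}\Big)^{1/2}\le C\sqrt{nD}. \tag{17}
$$
Move $\gamma_1$ by $c(nD)^{-1/2}$ and apply (14).

**Step 2: $\mathcal R\ge c\min(1,s/\sqrt n)$.** By Step 1, we may assume $\sigma\ge C_1\sqrt D$ for a large constant $C_1$. We show that the release changes slowly along paths that keep $\mathbb Ey$ fixed, and then find such a path along which $\gamma$ moves.

Write $\Delta_zF(\tilde d,\tilde y)=F(\tilde d,\tilde y-z)-F(\tilde d,\tilde y)$. Factor $Q_{A^e}/Q_A=(1+\Psi_e)V_e$, where $1+\Psi_e$ is the likelihood ratio of $(\tilde d_i,\tilde d_j)$ and $V_e$ is that of $\tilde y$. Then
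$$
\varsigma_e(Q_{A^e}-Q_A)=\Delta_{z_e}Q_A-a_e(\Delta_{z_e}+\Delta_{-z_e})Q_A+\varsigma_e\Psi_eV_eQ_A.
$$

Given $(A,\tilde y)$, the $V_e$ are bounded numbers. The $\Psi_e$ are centered, bounded by $C/\sigma$, and independent for disjoint pairs. By (16), the last term contributes at most $C\rho n^{3/2}/\sigma\le C\sqrt n/s$ to the $L^1$ norm of (15).

The second distributional derivatives of the density of $\eta$ are measures of total mass $O(\sigma^{-2})$. The middle term therefore contributes at most $Cn^2\rho^2/\sigma^2\le C/s^2$. This is $O(\sqrt n/s)$, because $1/s\le\sqrt D$. Hence
$$
\Big\|\dot P-\sum_e\dot\mu_e\Delta_{z_e}P\Big\|_1\le C\sqrt n/s. \tag{18}
$$

To replace differences by derivatives, we smooth $\tilde y$. Add to it $a\sigma$ times an independent vector whose coordinates are independent with density proportional to $(\sin t/t)^4$. Call the new density $\bar P$. The added vector has a finite first moment, so $\|\bar P-P\|_1\le Ca$. Fix the constant $a$ so that this is at most $1/4$.

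The Fourier transform of $\bar P$ in $\tilde y$ is supported in $[-B,B]^p$, where $B=4/(a\sigma)$. Bernstein's inequality [Nikol'skii (1975), Chapter 3] states that $\|\partial_lF\|_1\le B\|F\|_1$ for integrable $F$ with this Fourier support. Thus $\Omega=\max_l\|\partial_{\tilde y_l}\bar P\|_1$ is finite, and all second derivatives of $\bar P$ in $\tilde y$ have norm at most $C\Omega/\sigma$. Convolving (18) and expanding $\Delta_{z_e}$ gives
$$
\big\|\dot{\bar P}+\dot m^\top\nabla_{\tilde y}\bar P\big\|_1\le\frac{C\sqrt n}{s}+\frac{CnD\,\Omega}{\sigma},\qquad \dot m=\sum_e\dot\mu_ez_e. \tag{19}
$$

By (1), $\partial\mathbb Ey/\partial\gamma^\top\succeq cnD\,I_p$. Moving $\gamma$ alone at bounded speed, we can therefore make $\dot m$ equal to $nD$ times any coordinate vector. Since $\sqrt n/s\le\sqrt{nD}$, (17) and (19) give
$$
nD\,\Omega\le C\sqrt{nD}+CnD\,\Omega/\sigma.
$$
For large $C_1$, it follows that $\Omega\le C/\sqrt{nD}$ at every interior parameter. Returning to (19), we conclude that
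$$
\|\dot{\bar P}\|_1\le C\sqrt n/s\qquad\text{whenever }\dot m=0. \tag{20}
$$

It remains to choose the path. Take $\theta_i=t/2$ for all $i$, and let $G(t,\gamma)=\mathbb Ey/(nD)$. On $[-3L/2,-L/2]$ we have $\phi''(x)=\phi'(x)(1-\rho e^x)/(1+\rho e^x)\ge c$. Hence, at $t=-L$ and $\gamma=(\gamma_1,0,\dots,0)$ with $|\gamma_1|\le L/2$,
$$
\partial_{\gamma_1}\partial_tG_1=\frac1{n(n-1)}\sum_{i<j}z_{ij1}^2\,\phi''(-L+z_{ij1}\gamma_1)\ge c.
$$
So $\|\partial_tG\|\ge c$ at one of the two points $\gamma_1=\pm L/2$.

Starting there, solve $\dot\gamma=-(\partial_\gamma G)^{-1}\partial_tG$, which keeps $\mathbb Ey$ fixed. On an interval of constant length, the solution stays inside $\Theta$ and has bounded first and second derivatives. Its initial speed is at least $c$. Run it for time $\delta=c'\min(1,s/\sqrt n)$, with $c'$ small. The endpoints have $\|\gamma-\gamma'\|\ge c\delta$, while (20) gives $\|P-P'\|_1\le\frac14+\frac12+\frac14$. Now apply (14).

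**Step 3: $\mathcal R\ge c\rho\min(1,s^{3/2}/\sqrt n)$.** If $\sigma\le C_2\sqrt{nD}$, then $\rho\sqrt s\le C$, and Step 2 suffices. We therefore assume $\sigma\ge C_2\sqrt{nD}$ for a large constant $C_2$. In particular, $s\ge1$. We compare two priors that have the same mean statistics but different amounts of degree heterogeneity.

Let $S_1,\dots,S_n$ be independent uniform signs, and let $b>0$ be a small constant. For $0\le w\le b$, put
$$
\phi_w(t)=\mathbb E\,\phi\big(t+\log(1+wS_1)+\log(1+wS_2)\big).
$$
The averaging leaves the term $e^t$ in (3) unchanged. So $(\phi_w-\phi)/\rho$ is even in $w$, with derivatives bounded uniformly in $\rho$. All arguments below are less than $R$, where $\phi''-\phi'=-2\rho\phi\phi'$. A Taylor expansion gives $\partial_w\phi_w=2w(\phi''-\phi')+O(\rho w^3)$, and hence
$$
-\partial_w\phi_w/\phi_w'=4\rho w\{\phi+O(w^2)\}. \tag{21}
$$

Start from $\alpha(0)=0\in\mathbb R^n$ and $\gamma(0)=(b,0,\dots,0)$, and write $\pi_{ij}=\alpha_i+\alpha_j+z_{ij}^\top\gamma$. Define $(\alpha(w),\gamma(w))$ by requiring that
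$$
\sum_{j\ne i}\phi_w(\pi_{ij})\quad(1\le i\le n)\qquad\text{and}\qquad\sum_{i<j}z_{ij}\phi_w(\pi_{ij}) \tag{22}
$$
remain constant in $w$. Differentiating shows that $(\dot\alpha,\dot\gamma)$ must be the least squares solution in Lemma 4(b), with weights $\phi_w'(\pi_{ij})$ and responses (21) evaluated at $\pi_{ij}$. This differential equation has $\|(\dot\alpha,\dot\gamma)\|_\infty\le C\rho w$, so it is solvable on $[0,b]$.

The responses equal
$$
4\rho w\{\phi(0)+\phi'(0)\,b\,z_{ij1}+O(b^2)\}.
$$
The first two terms are fitted exactly, and $\phi'(0)\ge1/4$. Applying Lemma 4(b) to the remainder and taking $b$ small gives
$$
\dot\gamma_1(w)=4\rho w\{\phi'(0)b+O(b^2)\}\ge c\rho w. \tag{23}
$$

We now define the prior $\Pi_w$. Set $\theta_i=\alpha_i(w)+\log(1+wS_i)$ and $y^0=\nabla_\gamma\Lambda(0,\gamma(0))$. As homophily parameter take the minimizer $\gamma_S$ of $\Lambda(\theta,\gamma)-\gamma^\top y^0$ over $\Gamma$. This choice keeps $\tilde y$ from revealing the fluctuations of the signs.

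By (22), $\nabla_\gamma\Lambda(\theta,\gamma(w))$ has mean $y^0$. Changing one sign moves it by $O(1/n)$, so its variance is $O(1/n)$ by the Efron–Stein inequality. Strong convexity then yields
$$
\mathbb E\|\gamma_S-\gamma(w)\|^2\le C/n. \tag{24}
$$
Outside an event of probability $C/n$, the point $\gamma_S$ is interior to $\Gamma$. In that case $\mathbb E(y\mid S)=nDy^0$ and $\mathbb E(\|y-nDy^0\|^2\mid S)\le CnD$.

Next we approximate the degrees by independent variables. With independent $U_i'$ uniform on $[0,1]$, put
$$
m_i(w)=\rho\sum_{j\ne i}\mathbb E\big[\phi(\theta_i+\theta_j+z_{ij}^\top\gamma(w))\mid S_i\big],\qquad M_i(w)=\lfloor m_i(w)+U_i'\rfloor.
$$
The $M_i(w)$ are independent integers in $[0,CD]$. By (22), their means do not depend on $w$. Also $\mathbb E|M_i(w)-M_i(w')|=\mathbb E|m_i(w)-m_i(w')|\le CD|w-w'|$.

Under $\Pi_w$ we have $\mathbb E\{d_i-M_i(w)\}^2\le CD$. Indeed, sampling the edges contributes $O(D)$, and replacing $\gamma_S$ by $\gamma(w)$ contributes $O(D^2/n)$ by (24). Averaging over the other signs contributes $O(n\rho^2)$, and rounding contributes $O(1)$.

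If a log-likelihood ratio is bounded by $t$ in absolute value, Hoeffding's lemma bounds the Kullback–Leibler divergence by $t^2/2$. So shifting $(\xi,\eta)$ by $v\in\mathbb Z^n\times\mathbb R^p$ changes its law by at most $C\|v\|/\sigma$ in total variation, by Pinsker's inequality. By convexity, the law of the release under $\Pi_w$ is within $C/n+C\sqrt{nD}/\sigma\le1/8$ of the law of
$$
\big(M(w)+\xi,\ nDy^0+\eta\big).
$$
By Lemma 8 and Pinsker's inequality, the latter laws for $w$ and $w'$ are within $C\sqrt n\,|w-w'|s^{-3/2}$ of each other.

Take $w=b$ and $w'=b-\delta$, where $\delta=c'\min(1,s^{3/2}/\sqrt n)$ and $c'\le b/2$ is small. The two mixture laws of the release are then within $1/2$. Combining (14), (23) and (24) gives
$$
\mathcal R\ge c\rho\delta-C/\sqrt n.
$$
Since $s\ge1$, Step 2 gives $1/\sqrt n\le C\mathcal R$. Hence $\mathcal R\ge c\rho\delta$. ∎

*Proof of Remark 5.* For Gaussian noise, the likelihood ratio of a shift by $m$ is $\exp\{mx/\sigma^2-m^2/(2\sigma^2)\}$. For $0\le m\le CD$ and $s\ge1$, it is at least $ce^{-C|x|/\sigma}$, and its second derivative in $m$ is $O(\sigma^{-2}e^{C|x|/\sigma})$. The equal means therefore improve the bound of Lemma 8 to $C\delta^2/s^4$. The bound on shifts in Step 3 is unchanged. For $\rho=1$ and $\sigma\ge n^{5/4}$, we may thus take $\delta$ to be a small constant, and obtain $\mathcal R\ge c-C/\sqrt n$. ∎

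### 6.5 Proof of Theorem 3

For the upper bound, run the estimator of Section 3.2 with $\tilde y=\sum_j\tilde y_j$. When $s>1$, use instead
$$
\widehat q_j=\frac{|J|}{2D}\,q_j''(U_j)\,\tilde b_j.
$$
Since $q(x)=\frac12\int_Jq''(t)|x-t|\,dt$ for every $q\in C^2$ supported in $J$, we have $\mathbb E(\widehat q_j\mid A)=q_j(x_j)$. Lemma 7 applies to the last term of (13) with $W_j=1+|J||\tilde b_j|/D$, and $\mathbb EW_j^2\le Cs^2$. Moreover,
$$
\frac{\mathbb E\|\tilde y-\mathbb Ey\|}{nD}\le C\Big(\frac1{\sqrt{nD}}+\frac s{\sqrt n}\Big).
$$
As $s=4/(\epsilon D)$, the bound follows from (12).

For the lower bound, Step 1 above applies to every protocol and settles the case $\epsilon\ge1$. Let $\epsilon<1$. We use the product structure of transcripts, familiar from lower bounds for private summation [Chan et al. (2012)]. With respect to a measure that does not depend on the input, the transcript density $Q_A$ is a product of $n$ factors. The $i$th factor depends on $A$ only through the list of node $i$.

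Put $\Psi_e=Q_{A^e}/Q_A-1$. Privacy gives $|\Psi_e|\le e^{2\epsilon}-1\le C\epsilon$, and all the laws $Q_A$ are mutually absolutely continuous. For disjoint $e$ and $e'$, the factorization shows that $(1+\Psi_e)(1+\Psi_{e'})$ is the likelihood ratio for flipping both pairs. Each of these three likelihood ratios has mean one under $Q_A$, so $\mathbb E(\Psi_e\Psi_{e'}\mid A)=0$.

Along a path that changes only $\gamma_1$, (15) and (16) now give
$$
\|\dot P\|_1\le C\rho n^{3/2}\epsilon\le C\epsilon D\sqrt n.
$$
Move $\gamma_1$ by $c\min\{1,1/(\epsilon D\sqrt n)\}$ and apply (14). ∎
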